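# Tail Averaging Is Local: A Near-Optimal √Rank Pass Lower Bound for Logistic Regression and Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a minimizer, randomized subspace Newton methods converge at a rate that ignores the $r$ largest Hessian eigenvalues. For a kernel of rank $r$, this amounts to polylogarithmically many passes over the data. We determine the exponent of the number of passes needed to get near the minimizer. For all constants $\delta>0$ and $C$, every randomized algorithm with $r^C$ bits of memory needs $r^{1/2-\delta}$ passes for rank-$r$ logistic regression or support vector classification. The bound holds with polynomially bounded conditioning and accuracy, for randomly ordered data, and for methods that also take Newton steps on random blocks. Conversely, $\widetilde O(\sqrt r)$ passes suffice. The lower bound also applies to linear programming in $r$ variables, and shows that the $\sqrt{\text{rank}}$ iteration count of Lee and Sidford has the optimal exponent in this model. The proof embeds pointer chasing of length $P$ into a separability problem of dimension nearly $P^2$.

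## 1 INTRODUCTION

Randomized subspace Newton methods are insensitive to a few large Hessian eigenvalues. On quadratics, their rate depends on the tail-average condition number $\bar\kappa_r=\frac1{n-r}\sum_{i>r}\lambda_i/\lambda_n$ (Dereziński et al., 2025; Rathore et al., 2026). The Acc-RSRN method (Anonymous, 2027) carries this to nonlinear objectives. With coordinate blocks of size $\widetilde O(r)$, it needs $\widetilde O(n\sqrt{\bar\kappa_r}/r)$ iterations once it is close to a minimizer. The bound for the global phase that precedes these iterations gains nothing from the spectrum.

The gap is clearest for classification with a low-rank kernel. Given label-signed feature vectors $\mathbf a_1,\dots,\mathbf a_n$ in the unit ball of $\mathbb R^r$, the primal and dual objectives are

$$f(\mathbf w)=\sum_{i=1}^n\ell(\mathbf a_i^\top\mathbf w)+\frac\lambda2\|\mathbf w\|^2,\qquad F(\boldsymbol\alpha)=\frac1{2\lambda}\boldsymbol\alpha^\top\mathbf K\boldsymbol\alpha+\sum_{i=1}^n\ell^*(-\alpha_i),\tag{1.1}$$

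where $K_{ij}=\mathbf a_i^\top\mathbf a_j$ and $\min f=-\min F$. For the logistic loss, every Hessian of $F$ is a diagonal matrix plus a matrix of rank at most $r$, so $\bar\kappa_r=1$ after rescaling the coordinates. For the squared hinge loss, $\bar\kappa_r=1$ without rescaling. The local rate then corresponds to blocks holding $\widetilde O(n)$ examples in total, or $\widetilde O(1)$ passes. This raises the question that we settle here:

*When the spectrum is this favorable at every point, how many passes does the global phase need?*

**Our results: Two matching bounds.** With memory polynomial in $r$, the answer is essentially $\sqrt r$:

$$\underbrace{\widetilde O(1)}_{\text{local phase}}\quad\ll\quad\underbrace{r^{1/2-\delta}}_{\text{Theorem 3.1}}\ \le\ \text{passes in the global phase}\ \le\ \underbrace{\widetilde O(\sqrt r)}_{\text{Theorem 4.1}}.$$

The lower bound is unconditional and makes no linear-span or oracle assumption. It allows arbitrary computation, variables attached to every example, and steps on random coordinate blocks. Within this model, no momentum rule, line search or safeguard makes the tail-average rate global. The hard instances are mildly conditioned: $\lambda=r^{-4}$, the number of examples is polynomial in $r$, and the target error in (1.1) is $1$.

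**Linear programming.** Lee & Sidford (2014) solve linear programs in $r$ variables with $\widetilde O(\sqrt r)$ linear system solves. Liu et al. (2023) attain this many passes with $\widetilde O(r^2)$ memory. Corollary 3.6 shows that no polynomial amount of memory improves the exponent. To our knowledge, earlier pass lower bounds with polynomially bounded coefficients and memory above $r^2$ were at most logarithmic.

**Why the exponent is one half.** We encode the edges of a graph as linear inequalities that pass a signal along a hidden path. The dimension is far smaller than the number of vertices, so each step loses some signal. A path of length $P$ can afford a loss of $1/P$ per step. Nearly orthogonal vectors achieve this in total dimension about $P^3$, which gives the exponent $1/3$.

Our main idea is to have the entry vertex of a stretch pay in advance for the loss of the whole stretch. Routing different entry vertices through nearly disjoint copies of the variables keeps their payments from interfering. One such step multiplies the length by $q$, the dimension by $q^2$, and the loss by only a constant. Repeating it moves the exponent toward $1/2$.

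**Additional related work.** Assadi, Karpov & Zhang (2019) prove a tradeoff for planar linear programs that gives at most logarithmically many passes. Assadi, Chen & Khanna (2019) prove polynomial pass bounds for weighted minimum cut, using exponentially large weights and subquadratic memory.

For parallel first-order oracles, Nemirovski (1994) proved a $\widetilde\Omega(r^{1/3})$ round bound, and the one-level case of our embedding is a discrete relative of his chain. Bubeck et al. (2019) reached $\widetilde\Omega(\sqrt r)$. These bounds, like the matrix-vector bounds of Dereziński et al. (2026), restrict the algorithm to an oracle, whereas a pass inspects every example. Jambulapati et al. (2022) obtain iteration counts of order $r^{1/3}$ for $\ell_\infty$ regression, with polynomial dependence on the accuracy.

Our communication argument adapts that of Nisan & Wigderson (1993). Randomly partitioned pointer chasing was studied by Chakrabarti et al. (2016). The use of polynomial graphs as nearly disjoint sets goes back to Kautz & Singleton (1964).

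**Notation.** Let $[n]=\{1,\dots,n\}$. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\widetilde O$ hides powers of logarithms of $n$, $r$, $1/\lambda$ and the inverse accuracy. A *layered graph of out-degree $N$* has layers $V_1,\dots,V_P$, and each vertex outside $V_P$ has exactly $N$ numbered successors in the next layer. A *path* always runs from $V_1$ to $V_P$.

## 2 SCAN METHODS

We use one model for streaming algorithms and for subspace methods with random coordinate blocks.

**Definition 2.1 (Scan method).** *A scan method has a random seed and a transcript, initially empty. A* scan *of $B\subseteq[n]$ visits the indices in $B$ in increasing order with a register of finitely many bits. At index $i$, it overwrites the register with any function of the register, $i$, $\mathbf a_i$, the transcript and the seed. The final register is appended to the transcript. There are two kinds of steps.*

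1. *A* pass *is one scan of $[n]$. It costs $1$.*
2. *A* block step *of size $s\le n/2$ scans a fresh, uniformly random $s$-subset of $[n]$ any number of times. It costs $s/n$. The subsets are part of the seed.*

*The steps, numbers of scans and register lengths are scheduled in advance. The output is a function of the transcript and the seed. The* cost *of the method is the total cost of its steps, and its* size *is the final length of its transcript.*

A streaming algorithm with $m$ bits of memory and $p$ passes has cost $p$ and size $pm$. Any variable determined by $(i,\mathbf a_i)$, the transcript and the seed is available for free. A scan method can therefore maintain $n$ dual variables, momentum terms or barrier weights.

**Subspace Newton steps.** Let $g_i$ be a partial derivative of $F$. Let $d_i$ be the corresponding second derivative of its separable part, plus any ridge. By the Woodbury identity, the regularized Newton step on a block $B$ is

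$$p_i=-\frac{g_i-\mathbf a_i^\top\mathbf z}{d_i},\qquad \mathbf z=\Big(\lambda\mathbf I+\sum_{j\in B}\frac{\mathbf a_j\mathbf a_j^\top}{d_j}\Big)^{-1}\sum_{j\in B}\frac{g_j\mathbf a_j}{d_j}.$$

One scan of $B$ gives $\mathbf z$, and another updates $\sum_i\alpha_i\mathbf a_i$. At polynomial precision, polynomially many such steps have size polynomial in $r$. The same holds for interior point iterations built from coordinatewise updates and sums of the form $\sum_id_i\mathbf a_i$ and $\sum_id_i\mathbf a_i\mathbf a_i^\top$.

**Scope.** A size bound of $r^C$ also limits the number of block steps. For fresh blocks, our result is thus informative when $n/s$ is at most a smaller power of $r$.

Small blocks are covered when the method cycles through a fixed random partition and carries $\mathrm{poly}(r)$ bits between blocks. Its $p$-th sweep is then one pass, because the register can replay all $p$ sweeps side by side from their recorded starting states.

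Methods that index the data and access it adaptively are not covered. Some such restriction is necessary, since van den Brand et al. (2021) solve linear programs in $\widetilde O(nr+r^{2.5})$ time in that way.

## 3 A LOWER BOUND FOR THE GLOBAL PHASE

We first state the lower bound for deciding separability. We then outline its proof and derive its consequences for optimization.

### 3.1 MAIN THEOREM

**Theorem 3.1 (Pass lower bound).** *Fix $\delta\in(0,1/2)$ and $C\ge1$. For all sufficiently large $r$, there is a distribution on data sets of $n\le r^{O_{\delta,C}(1)}$ vectors in the unit ball of $\mathbb R^r$, stored in uniformly random order, under which each of the following cases has probability $1/2$:*

1. *some unit vector $\mathbf w$ satisfies $\mathbf a_i^\top\mathbf w\ge\frac14r^{-3/2}$ for all $i$;*
2. *some set of at least $r^{1/2-\delta}$ examples sums to zero.*

*Every scan method of size at most $r^C$ that identifies the case with probability at least $2/3$ has cost at least $r^{1/2-\delta}$.*

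### 3.2 OUTLINE OF THE PROOF

The proof has a geometric step, a reduction, and a communication step. Full proofs are in Appendices A and B.

**Step 1: Embedding long paths in low dimension.** Each vertex receives two linear functionals, which measure the signal entering and leaving it.

**Lemma 3.2 (Path embedding).** *Let $L\ge1$ and $N\ge2$ be integers, let $q\ge2$ be a power of two, and put $k=\lceil L\log_qN\rceil$. There is a layered graph of out-degree $N$ with $P=q^L$ layers, $|V_1|=1$ and $|V_j|\le N^L$, together with vectors*

$$\mathrm{in}(v),\ \mathrm{out}(v)\in\{0,\pm1\}^D,\qquad D<8(2k)^{2L}q^{2L+1},$$

*with the following properties. Every path $\pi=(v_1,\dots,v_P)$ satisfies*

$$\sum_{j=1}^P\big(\mathrm{in}(v_j)-\mathrm{out}(v_j)\big)=\mathbf 0,\tag{3.1}$$

*and has a witness $\mathbf y\in[0,1]^D$ such that*

$$\mathrm{in}(v_1)^\top\mathbf y=1,\qquad \mathrm{in}(v_{j+1})^\top\mathbf y=\mathrm{out}(v_j)^\top\mathbf y\quad\text{for }j<P,\tag{3.2}$$

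$$\mathrm{in}(v)^\top\mathbf y\ge0\quad\text{for all }v,\qquad \mathrm{out}(v)^\top\mathbf y\le0\quad\text{for all }v\notin\pi.\tag{3.3}$$

**Step 2: From pointers to examples.** Let $N$ be even, and give each vertex an independent uniform pointer $p(v)\in[N]$. For $v\notin V_P$, let $v^+$ be its successor number $p(v)$. Following the pointers from $v_1$ defines a path $\pi=(v_1,\dots,v_P)$. Call $v\in V_P$ *marked* if $p(v)$ is odd. The data set consists of the fixed example $(\mathrm{in}(v_1),-1)\in\mathbb R^{D+1}$ and one example for each vertex:

$$\widetilde{\mathbf a}_v=\begin{cases}\big(\mathrm{in}(v^+)-\mathrm{out}(v),\ 1/P\big),&v\notin V_P,\\ \big(-\mathrm{out}(v),\ 1/P\big),&v\in V_P\text{ marked},\\ \big(\mathbf 0,\ 1/P\big),&v\in V_P\text{ unmarked}.\end{cases}\tag{3.4}$$

**Lemma 3.3 (Separability depends on the endpoint).** *If $v_P$ is marked, some $P+1$ examples sum to zero. Otherwise, some $\widetilde{\mathbf w}\in[0,2]^{D+1}$ has inner product at least $1/P$ with every example.*

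*Proof.* If $v_P$ is marked, add the fixed example to the $P$ examples on $\pi$. The first $D$ coordinates vanish by (3.1), and the last equals $-1+P/P=0$.

Otherwise take $\widetilde{\mathbf w}=(2\mathbf y,1)$, where $\mathbf y$ is the witness of $\pi$. The fixed example gives $1$. The examples on $\pi$ give $1/P$ by (3.2). All other examples give at least $1/P$ by (3.3). □

**Step 3: Finding the endpoint takes many passes.** A method of small size learns almost nothing about a pointer on $\pi$ until it reads that pointer after the preceding ones. Each unit of cost advances this process by a constant number of steps on average.

**Proposition 3.4 (Quantitative bound).** *Store the examples in uniformly random order. Suppose that $P\ge64$ and $\max\{S,\log_2N\}\le N/(2\cdot10^4P^3)$. Then a scan method of size at most $S$ and cost at most $P/400$ decides whether $v_P$ is marked with probability less than $2/3$.*

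When $N$ is a fixed power of $q$, we have $P=\Omega(D^{L/(2L+1)})$, and Theorem 3.1 follows by taking $L$ large. The case $L=1$ allows much more memory. It gives $\widetilde\Omega(r^{1/3})$ passes against size $n/\mathrm{poly}(r)$.

### 3.3 CONSEQUENCES FOR TWO PROBLEM CLASSES

**Corollary 3.5 (Logistic regression and support vector machines).** *Fix $\delta\in(0,1/2)$ and $C\ge1$. Let $\ell(t)$ be $\ln(1+e^{-t})$, $(1-t)_+$ or $\frac12(1-t)_+^2$, and let $\lambda=r^{-4}$. For all large $r$, there is $n\le r^{O_{\delta,C}(1)}$ with the following property. A scan method of size at most $r^C$ has cost at least $r^{1/2-\delta}$ if, on every data set and with probability at least $2/3$, it finds $\mathbf w$ with $f(\mathbf w)\le\min f+1$. The same holds if it determines dual variables with $F(\boldsymbol\alpha)\le\min F+1$.*

Newton's method on $f$ uses one pass per iteration and converges quadratically near the minimizer. Hence entering its region of fast convergence already costs $r^{1/2-\delta}-\widetilde O(1)$ passes.

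**Corollary 3.6 (Linear programming).** *Fix $\delta\in(0,1/2)$ and $C\ge1$, and let $r$ be large. Consider integer matrices $\mathbf A$ with $r$ columns, $r^{O_{\delta,C}(1)}$ rows, and entries bounded by $2\sqrt r$ in absolute value. Every randomized streaming algorithm with $r^C$ bits of memory needs $r^{1/2-\delta}$ passes to decide feasibility of*

$$\mathbf A\mathbf w\ge\mathbf 1,\qquad\|\mathbf w\|_\infty\le2,$$

*with probability $2/3$. This holds for randomly ordered rows, and under the promise that in the infeasible case every $\mathbf w$ violates some row by at least $1$.*

## 4 A MATCHING UPPER BOUND

For linear programs, Liu et al. (2023) match Corollary 3.6. We give a direct argument for (1.1), so that both bounds apply to the same objective in the same model.

**Theorem 4.1 (Pass upper bound).** *Let $\ell$ be convex and $C^2$, with $|\ell'|\le1$ and $\ell''\le\beta$. Let $\lambda,\varepsilon\in(0,1]$ and $\beta\ge1$, and put $\Lambda=\ln\frac{100nr\beta}{\lambda\varepsilon}$. A deterministic streaming algorithm finds $\mathbf w$ with $f(\mathbf w)\le\min f+\varepsilon$ in $O(\sqrt r\,\Lambda^6)$ passes, storing $O(r^2\Lambda)$ bits between examples.*

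The logistic loss qualifies with $\beta=1$. The hinge loss is within $1/\beta$ of $\beta^{-1}\ln(1+e^{\beta(1-t)})$, so it is covered by taking $\beta=n/\varepsilon$.

*Proof idea.* We track the Gaussian $\mathcal N(\mathbf c,\mathbf B\mathbf B^\top)$ that minimizes $\theta\,\mathbb Ef-\ln|\det\mathbf B|$ as $\theta$ grows. In the coordinates of the current Gaussian, this objective has condition number $O(\Lambda^2)$, and one pass computes its gradient. Multiplying $\theta$ by $1+\gamma$ changes the gradient by about $\gamma\sqrt r$. The objective is that of Gaussian variational inference (Challis & Barber, 2013), and the schedule is familiar from simulated annealing (Kalai & Vempala, 2006). Appendix C gives the proof.

## 5 CONCLUSIONS

With memory polynomial in $r$, the pass complexity of rank-$r$ logistic regression, hinge-loss classification and linear programming has exponent exactly $1/2$ in $r$. The outlying eigenvalues that subspace Newton methods ignore locally therefore carry a polynomial cost in the global phase. Two cases remain open. One is the exponent for memory close to $n$, which we place between $1/3$ and $1/2$. The other is fresh random blocks of size far below $n/\mathrm{poly}(r)$.

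## A PROOF OF THE PATH EMBEDDING

We construct embeddings that lose a small part of the signal, lengthen them recursively, and remove the loss at the end.

Let $q_0$ be the least power of two with $q_0\ge q(2k)^L$. Since $N^L\le q^k$, any set $X$ of at most $N^L$ labels can be assigned distinct polynomials $c_x$ of degree at most $k$, over either $\mathbb F_q$ or $\mathbb F_{q_0}$. Two such polynomials agree at no more than $k$ points.

**Definition A.1 (Relay).** *A relay with label set $X$, length $P$, dimension $D$ and loss $\eta$ consists of the following.*

- *A layered graph of out-degree $N$ with $P$ layers. It is a disjoint union of graphs $\mathcal G_x$, $x\in X$, each having one first-layer vertex, its* source.
- *A distinguished coordinate vector $\mathbf e\in\mathbb R^D$, and vectors $\mathrm{in}(v),\mathrm{out}(v)\in\{0,\pm1\}^D$ with $\mathbf e^\top\mathrm{in}(v)\ge0$.*

*Every path must satisfy*

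$$\sum_j\big(\mathrm{in}(v_j)-\mathrm{out}(v_j)\big)=\mathbf e,\tag{A.1}$$

*and must have a witness $\mathbf y\in[0,\eta]^D$ satisfying $\mathbf e^\top\mathbf y=\eta$, (3.2) and (3.3).*

Here (3.3) ranges over the vertices of all the graphs $\mathcal G_x$. Taking the inner product of (A.1) with $\mathbf y$ and using (3.2) gives

$$\mathrm{out}(v_P)^\top\mathbf y=1-\eta.\tag{A.2}$$

### A.1 The base relay

**Lemma A.2.** *For $|X|\le N^L$, there is a relay with label set $X$, length $1$, dimension $q_0^2+1$ and loss $k/q_0$.*

*Proof.* The vertices are the labels. Index the coordinates other than $\mathbf e$ by $\mathbb F_{q_0}^2$. Let $\mathrm{in}(x)$ be the indicator of the graph of $c_x$, and let $\mathrm{out}(x)=\mathrm{in}(x)-\mathbf e$. Then (A.1) holds.

The witness of $x$ is $\mathbf y=(\mathrm{in}(x)+k\mathbf e)/q_0$, for which $\mathrm{in}(x)^\top\mathbf y=1$. For $x'\ne x$ we have $0\le\mathrm{in}(x')^\top\mathbf y\le k/q_0$, and therefore $\mathrm{out}(x')^\top\mathbf y\le0$. □

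### A.2 The recursive step

**Lemma A.3.** *Let $|X|\le N^L$. Suppose that there is a relay with label set $X\times[N]$, length $P$, dimension $D$ and loss $\eta\le1/(2q)$. Then there is a relay with label set $X$, length $qP$, dimension $q^2D+1$ and loss at most $2k\eta$. Its largest layer is no larger than that of the given relay.*

*Proof.* Identify $\mathbb F_q$ with $[q]$.

*The graph.* There are $q$ consecutive stages. Stage $i$ has a copy $(i,v)$ of each old vertex $v$, with the old edges, except that stage $1$ keeps only the graphs $\mathcal G_{(x,1)}$. Copies of vertices of $\mathcal G_{(x,u)}$ receive the label $x$. For $i<q$, join each last-layer vertex of stage $i$ with label $x$ to the sources of $\mathcal G_{(x,1)},\dots,\mathcal G_{(x,N)}$ in stage $i+1$. The out-degree is again $N$, and each label has one source.

*The vectors.* The new space has one copy of $\mathbb R^D$ for each $(i,b)\in[q]^2$, and a new distinguished coordinate $\mathbf e^+$. Write $\mathbf z^{i,b}$ for a vector $\mathbf z$ placed in copy $(i,b)$. For a vertex $(i,v)$ with label $x$, set

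$$\mathrm{in}(i,v)=\mathrm{in}(v)^{i,c_x(i)},\qquad\mathrm{out}(i,v)=\mathrm{out}(v)^{i,c_x(i)}.$$

Then add to the in-vector of the source with label $x$ the *prepayment*

$$\mathbf m_x=\mathbf e^+-\sum_{i=1}^q\mathbf e^{i,c_x(i)}.$$

All entries remain in $\{0,\pm1\}$, because old in-vectors have $\mathbf e$-entry $0$ or $1$. The $\mathbf e^+$-entries of the new in-vectors are $0$ or $1$.

A new path with label $x$ is a concatenation of old paths $\pi_1,\dots,\pi_q$. Its sum in (A.1) is $\sum_i\mathbf e^{i,c_x(i)}+\mathbf m_x=\mathbf e^+$, as required.

*The witness.* Let $\mathbf y_i$ be the witness of $\pi_i$, and put

$$\tau=\frac1{(1-\eta)^q+k\eta},\qquad\tau_i=\tau(1-\eta)^{i-1},\qquad\eta^+=k\tau\eta,$$

$$\mathbf y^+=\eta^+\mathbf e^++\sum_{i=1}^q\tau_i\,\mathbf y_i^{\,i,c_x(i)}.$$

Since $(1-\eta)^q\ge1/2$, we have $\tau\le2$ and $\eta^+\le2k\eta$. The entries of $\mathbf y^+$ lie in $[0,\eta^+]$.

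*Property (3.2).* At the source, the incoming signal is

$$\tau+\eta^+-\eta\sum_i\tau_i=\tau\big((1-\eta)^q+k\eta\big)=1.$$

The equalities within a stage are inherited. By (A.2), stage $i$ ends with outgoing signal $\tau_i(1-\eta)=\tau_{i+1}$, which is the incoming signal of stage $i+1$.

*Property (3.3).* Consider a vertex $(i,v)$ with label $x'$, and first ignore the prepayment. If $c_{x'}(i)\ne c_x(i)$, both of its inner products with $\mathbf y^+$ vanish. Otherwise they equal $\tau_i\,\mathrm{in}(v)^\top\mathbf y_i$ and $\tau_i\,\mathrm{out}(v)^\top\mathbf y_i$. The first is nonnegative. The second is nonpositive unless $v\in\pi_i$, that is, unless $(i,v)$ is on the new path.

It remains to check the prepayments at the other sources. For $x'\ne x$,

$$\mathbf m_{x'}^\top\mathbf y^+=k\tau\eta-\eta\sum_{i:\,c_{x'}(i)=c_x(i)}\tau_i\ \ge\ 0,$$

because the sum has at most $k$ terms, each at most $\tau$. □

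### A.3 Proof of Lemma 3.2

Start from Lemma A.2 with label set $[N]^L$, and apply Lemma A.3 a total of $L-1$ times. After $l\le L-1$ applications the loss is at most $(2k)^lk/q_0\le1/(2q)$, so each application is valid. The dimensions satisfy $D_0+1\le2q_0^2$ and $D_{l+1}+1\le q^2(D_l+1)$. We obtain a relay with label set $[N]$, length $q^{L-1}$, loss $\eta\le1/(2q)$, and dimension below $2q^{2L-2}q_0^2$.

Apply the construction of Lemma A.3 once more, now with a single label. Only $q$ copies of the space are used, so we discard the others. There is no other source to protect, so we also delete $\mathbf e^+$ and take $\tau=(1-\eta)^{-q}\le2$. The same calculations give (3.1)–(3.3), with witness entries in $[0,2\eta]\subseteq[0,1]$. The dimension is below $2q^{2L-1}q_0^2\le8(2k)^{2L}q^{2L+1}$. □

## B PROOFS FOR THE PASS LOWER BOUND

### B.1 Pointer chasing with partial views

Take the graph and random pointers of Step 2, and divide the vertices among players in a fixed way. Consider a deterministic protocol whose messages have fixed lengths totaling at most $\Gamma$ bits. Message $t$ is a function of the earlier messages and of the pointers in a fixed set $R_t$, all owned by one player. Define

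$$T_0=0,\qquad T_j=\min\{t>T_{j-1}:v_j\in R_t\},$$

with $\min\varnothing=\infty$. Let $\chi$ be the expected number of $j<P$ for which $v_j$ and $v_{j+1}$ have the same owner.

**Lemma B.1.** *Any function of the messages equals the parity of $p(v_P)$ with probability at most*

$$\frac12+\mathbb P(T_P<\infty)+\chi+P\sqrt{\frac{\Gamma+P\log_2N}{2N}}.$$

*Proof.* Let $\Pi_j$ consist of $v_1,\dots,v_j$ and all messages before time $T_j$. Let $\epsilon_j$ be the expected total variation distance between the law of $p(v_j)$ given $\Pi_j$ and the uniform law. No message before $T_1$ reads $v_1$, so $\epsilon_1=0$.

*Conditional independence.* Fix $j<P$ and a value of $\Pi_j$, which determines $T_j$. Given the earlier messages, each recorded message constrains the pointers of one player only. The same is true of each recorded edge of the path. Hence the players' inputs are independent given $\Pi_j$.

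Let $A$ be the vertex set of the owner of $v_j$, and let $W$ be its complement. Order $W$ by the time of first reading after $T_j$, with unread vertices last and ties broken by a fixed rule. Write $p_{<v}$ for the pointers in $W$ that precede $v$. For $v\in W$, define

$$d(v)=\mathbb E\big[\mathrm{TV}\big(\mathrm{Law}(p(v)\mid\Pi_j,p_{<v}),\ \mathrm{Unif}\big)\ \big|\ \Pi_j\big].$$

For $v\in A$, put $d(v)=1$.

*One step.* The pointers $p_A$ determine $v_{j+1}$. If $v_{j+1}=v\in W$, the messages from time $T_j$ up to, but excluding, $T_{j+1}$ read only $p_A$ and $p_{<v}$. Thus $\Pi_{j+1}$ is a function of $(\Pi_j,p_A,p_{<v})$. Finer conditioning can only increase the expected distance to uniform, and $p_A$ is independent of $p_W$ given $\Pi_j$. Therefore

$$\epsilon_{j+1}\le\mathbb E\,d(v_{j+1})\le\epsilon_j+\mathbb E\Big[\frac1N\sum_{v\text{ successor of }v_j}d(v)\Big].\tag{B.1}$$

The second inequality replaces the conditional law of $p(v_j)$ by the uniform law and uses $0\le d\le1$.

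The successors in $A$ contribute to (B.1) the probability that $v_j$ and $v_{j+1}$ have the same owner, since $v_{j+1}$ is a uniform successor given $v_j$ alone. For the remaining successors, Pinsker's inequality and the chain rule along the order of $W$ give

$$2\sum_{v\in W}d(v)^2\le\mathrm{KL}\big(\mathrm{Law}(p_W\mid\Pi_j)\,\|\,\mathrm{Unif}\big)\le\mathrm{KL}\big(\mathrm{Law}(p\mid\Pi_j)\,\|\,\mathrm{Unif}\big).$$

The expectation of the right side is the entropy of $\Pi_j$, which is at most $\Gamma+P\log_2N$. By Cauchy–Schwarz, the successors in $W$ contribute at most $\sqrt{(\Gamma+P\log_2N)/(2N)}$. Summing (B.1) over $j$ bounds $\epsilon_P$ by the last two terms in the lemma.

*The output.* The event $T_P=\infty$ is determined by $\Pi_P$, and on this event $\Pi_P$ contains every message. Any function of $\Pi_P$ equals the parity of $p(v_P)$ with probability at most $\frac12+\epsilon_P$. □

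### B.2 Proof of Proposition 3.4

Cut the storage into $M=50P$ consecutive segments of length at most $\lceil n/M\rceil$, and make each segment a player. Condition on the storage order and the seed, which are independent of the pointers. By (3.4), each example $\widetilde{\mathbf a}_v$ is a function of $v$ and $p(v)$. A scan can therefore be simulated by $M$ messages, each recording the register after one segment. Lemma B.1 applies with $\Gamma=MS$, and we average its bound over the order and the seed.

Two given examples share a segment with probability at most $1/M$, so $\mathbb E\chi\le0.02$. The last term of the lemma is at most $\sqrt{51/40000}<0.04$. It remains to bound $\mathbb P(T_P<\infty)$.

*Block steps.* Let $J$ count the times $T_j$ that fall in block steps. Consider one such step, and condition on the pointers, the order and the earlier blocks. This fixes the next vertex of the path to be read. For at least $h$ of the times to fall in this step, $h$ specified examples must lie in its block, which has probability at most $(s/n)^h$. The expected contribution of the step is at most $2s/n$. Hence

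$$\mathbb E[J+\#\text{passes}]\le2\cdot\text{cost}\le P/200,$$

and Markov's inequality gives $\mathbb P(J+\#\text{passes}\ge P/8)\le0.04$.

*Passes.* Call $i\le P/2$ *reversed* if $v_{2i}$ is stored before $v_{2i-1}$. The number $Z$ of reversed indices is binomial with parameters $P/2$ and $1/2$. Hoeffding's inequality gives $\mathbb P(Z\le P/8)\le e^{-P/16}<0.02$.

For a reversed $i$, the times $T_{2i-1}$ and $T_{2i}$ cannot lie in the same pass. So if $T_{2i}$ is finite, it either lies in a block step or is the first of the times $T_j$ in its pass. Thus $T_P<\infty$ implies $Z\le J+\#\text{passes}$, and $\mathbb P(T_P<\infty)\le0.06$.

The success probability is at most $0.5+0.06+0.02+0.04<2/3$. □

### B.3 Proofs of Theorem 3.1 and its corollaries

*Proof of Theorem 3.1.* Choose $L$ with $L/(2L+1)>1/2-\delta$. Put $a=\lceil C(2L+2)\rceil+3L+1$ and $k=aL$. Let $q$ be the largest power of two with $8(2k)^{2L}q^{2L+1}\le r$, and let $N=q^a$. Then $k=L\log_qN$, $D+1\le r$, and $q=\Theta_{\delta,C}(r^{1/(2L+1)})$. For large $r$,

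$$400\,r^{1/2-\delta}\le P\le\sqrt r,\qquad\max\{r^C,\log_2N\}\le q^{C(2L+2)}\le\frac N{2\cdot10^4P^3}.$$

Also $n\le PN^L+1=r^{O_{\delta,C}(1)}$.

Pad the examples with zeros to dimension $r$. Their entries lie in $[-2,2]$, so dividing by $2\sqrt r$ places them in the unit ball. Since $\|\widetilde{\mathbf w}\|\le2\sqrt r$, Lemma 3.3 gives the two cases, with margin at least $1/(4rP)\ge\frac14r^{-3/2}$ in the first. Proposition 3.4 gives the bound on the cost. □

*Proof of Corollary 3.5.* Apply Theorem 3.1 with $\delta/2$ and $C+1$. Each loss is convex and nonnegative, with $\ell(0)\ge1/2$ and $\ell(t)\le e^{-t}$ for $t\ge0$.

In the first case, scale the separating vector by $4r^{3/2}\ln(2n)$. This shows that $\min f\le\frac12+8\ln^2(2n)/r\le1$. In the second case, Jensen's inequality on the examples that sum to zero gives $\min f\ge\frac12r^{(1-\delta)/2}\ge10$.

The value of a primal or dual point with error at most $1$ therefore identifies the case. Such a point has polynomially bounded entries. One further pass, with an $O(r\log n)$-bit register, computes its value to within $1$. The original method thus has cost at least $r^{(1-\delta)/2}-1\ge r^{1/2-\delta}$. □

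*Proof of Corollary 3.6.* Use the construction of Theorem 3.1 with $C+1$, and let the rows of $\mathbf A$ be the unnormalized examples multiplied by $P$. The entries are integers bounded by $2P\le2\sqrt r$.

By Lemma 3.3, either $\widetilde{\mathbf w}$ is feasible or some nonempty set of rows sums to zero. In the latter case, every $\mathbf w$ has nonpositive inner product with one of those rows. An algorithm with $r^C$ bits and fewer than $r^{1/2-\delta}$ passes would have size at most $r^{C+1}$, contradicting Theorem 3.1. □

## C PROOF OF THE UPPER BOUND

A *state* is a pair $(\mathbf c,\mathbf B)$ with $\mathbf B$ invertible. Write $\mathbf w=\mathbf c+\mathbf B\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$. The *residual* of the state at $\theta>0$ is

$$\mathbf u=\theta\mathbf B^\top\mathbb E\nabla f(\mathbf w),\qquad\mathbf R=\theta\mathbf B^\top\mathbb E[\nabla^2f(\mathbf w)]\mathbf B-\mathbf I.$$

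We measure such pairs by $(\|\mathbf u\|^2+\|\mathbf R\|_F^2)^{1/2}$. Put $U=n\beta+\lambda$, so that $\lambda\mathbf I\preceq\nabla^2f\preceq U\mathbf I$. A residual of norm at most $1/2$ implies

$$\frac1{2\theta U}\mathbf I\preceq\mathbf B^\top\mathbf B\preceq\frac3{2\theta\lambda}\mathbf I.\tag{C.1}$$

For a vector $\mathbf x$ and a symmetric matrix $\mathbf X$, define

$$\mathbf w'=\mathbf c+\mathbf B\mathbf x+\mathbf B(\mathbf I+\mathbf X)\mathbf g,\qquad\mathcal L(\mathbf x,\mathbf X)=\theta\,\mathbb Ef(\mathbf w')-\ln\det(\mathbf I+\mathbf X).$$

Let $(\mathbf u',\mathbf R')$ be the residual of the state $(\mathbf c+\mathbf B\mathbf x,\ \mathbf B(\mathbf I+\mathbf X))$. Gaussian integration by parts gives

$$\nabla\mathcal L(\mathbf x,\mathbf X)=\Big((\mathbf I+\mathbf X)^{-1}\mathbf u',\ \mathrm{sym}\big((\mathbf I+\mathbf X)^{-1}\mathbf R'\big)\Big),\tag{C.2}$$

where $\mathrm{sym}$ denotes the symmetric part. One pass computes (C.2), because each example contributes through two one-dimensional Gaussian integrals.

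### C.1 Local conditioning

**Lemma C.1.** *Suppose that the residual has norm at most $1/2$. Put $\rho=1/(100\Lambda)$ and $\mu=1/(2176\Lambda)$. On the ball of radius $\rho$ about the origin, the eigenvalues of $\nabla^2\mathcal L$ lie in $[\mu,38\Lambda]$.*

*Proof.* Discard zero examples, and let $\mathbf b_i=\mathbf B^\top\mathbf a_i$. By (C.1) and the choice of $\Lambda$,

$$\theta\beta e^{-\Lambda}\sum_i\|\mathbf b_i\|^2\le0.015.\tag{C.3}$$

*Stability of the mean Hessian.* Choose units in which $\mathbf a_i^\top\mathbf w$ is standard normal. Then $\mathbf a_i^\top\mathbf w'$ has mean in $[-\rho,\rho]$ and standard deviation in $[1-\rho,1+\rho]$. On $[-2\sqrt\Lambda,2\sqrt\Lambda]$, the logarithm of the ratio of their densities is at most $8\rho\Lambda<\ln2$ in absolute value. Each law has mass at most $2e^{-\Lambda}$ outside this interval. Hence

$$\tfrac12\mathbb E\ell''(\mathbf a_i^\top\mathbf w)-2\beta e^{-\Lambda}\le\mathbb E\ell''(\mathbf a_i^\top\mathbf w')\le2\,\mathbb E\ell''(\mathbf a_i^\top\mathbf w)+2\beta e^{-\Lambda}.$$

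With (C.3), this shows that $\mathbf M=\theta\mathbf B^\top\mathbb E[\nabla^2f(\mathbf w')]\mathbf B$ satisfies $\frac18\mathbf I\preceq\mathbf M\preceq4\mathbf I$.

*The second derivative.* For a random vector $\mathbf v$, let $Q(\mathbf v)=\theta\,\mathbb E[\mathbf v^\top\mathbf B^\top\nabla^2f(\mathbf w')\mathbf B\mathbf v]$. This is a nonnegative quadratic form. The second derivative of $\mathcal L$ in direction $(\mathbf h,\mathbf H)$ is

$$Q(\mathbf h+\mathbf H\mathbf g)+\mathrm{tr}\big[((\mathbf I+\mathbf X)^{-1}\mathbf H)^2\big].$$

The trace lies between $\frac14\|\mathbf H\|_F^2$ and $4\|\mathbf H\|_F^2$, and $Q(\mathbf h)=\mathbf h^\top\mathbf M\mathbf h$.

To bound $Q(\mathbf H\mathbf g)$, split the $i$-th term according to whether $(\mathbf b_i^\top\mathbf H\mathbf g)^2\le4\Lambda\|\mathbf H\mathbf b_i\|^2$. A standard normal $\xi$ satisfies $\mathbb E[\xi^2\mathbb 1_{\xi^2>4\Lambda}]\le3e^{-\Lambda}$, so (C.3) gives

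$$Q(\mathbf H\mathbf g)\le4\Lambda\,\mathrm{tr}(\mathbf H\mathbf M\mathbf H)+\|\mathbf H\|_F^2\le17\Lambda\|\mathbf H\|_F^2.$$

The upper bound follows from $Q(\mathbf h+\mathbf H\mathbf g)\le2Q(\mathbf h)+2Q(\mathbf H\mathbf g)$. For the lower bound,

$$Q(\mathbf h+\mathbf H\mathbf g)\ge\frac{Q(\mathbf h+\mathbf H\mathbf g)}{136\Lambda}\ge\frac{\frac12Q(\mathbf h)-Q(\mathbf H\mathbf g)}{136\Lambda}\ge\mu\|\mathbf h\|^2-\tfrac18\|\mathbf H\|_F^2.$$

Adding the trace completes the proof. □

### C.2 Proof of Theorem 4.1

Put $\zeta=\mu\rho/4=\Theta(\Lambda^{-2})$. Each phase starts with a residual of norm at most $\zeta$.

*Initialization.* Take $\mathbf c=\mathbf 0$, $\theta=\lambda\zeta^2/(8n^2)$ and $\mathbf B=(\theta\lambda)^{-1/2}\mathbf I$. Since $|\ell'|\le1$, we have $\|\mathbf u\|\le n\sqrt{\theta/\lambda}$. Since $\int\ell''\le2$, we have $\mathbb E\ell''(\mathbf a_i^\top\mathbf w)\le1/\|\mathbf b_i\|$, and so $\|\mathbf R\|_F\le n\sqrt{\theta/\lambda}$. The residual has norm at most $\zeta/2$.

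*One phase.* By (C.2), $\|\nabla\mathcal L(\mathbf 0)\|\le\zeta$. By Lemma C.1, the minimizer of $\mathcal L$ over the ball has norm at most $\zeta/\mu=\rho/4$, so it is a stationary point. Gradient descent from the origin with step $1/(38\Lambda)$ contracts the distance to this point by the factor $1-\mu/(38\Lambda)$, and hence stays within $\rho/2$ of the origin. After $O(\Lambda^2\log\Lambda)$ passes, $\|\nabla\mathcal L\|\le\zeta/16$.

Move to the corresponding state. Since $\|(\mathbf I+\mathbf X)^{-1}-\mathbf I\|\le1/2$, equation (C.2) shows that its residual has norm at most $\zeta/8$. Now multiply $\theta$ by $1+\gamma$, where $\gamma=\zeta/(4\sqrt r)$. The residual becomes $\big((1+\gamma)\mathbf u,\ (1+\gamma)\mathbf R+\gamma\mathbf I\big)$, which has norm at most $\zeta/2$.

*Termination.* Let $\mathbf w_\star$ minimize $f$, and let $G=f(\mathbf c)-f(\mathbf w_\star)$. Convexity, (C.1), and $G\ge\frac\lambda2\|\mathbf c-\mathbf w_\star\|^2$ give

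$$G\le\mathbb E[\nabla f(\mathbf w)^\top(\mathbf w-\mathbf w_\star)]=\frac{\mathbf u^\top\mathbf B^{-1}(\mathbf c-\mathbf w_\star)+\mathrm{tr}(\mathbf I+\mathbf R)}\theta\le2\sqrt{\frac{UG}{\theta\lambda}}+\frac{2r}\theta.$$

Therefore

$$G\le\frac{4(U/\lambda+r)}\theta.\tag{C.4}$$

This is at most $\varepsilon$ after $O(\Lambda/\gamma)=O(\sqrt r\,\Lambda^3)$ phases, for a total of $O(\sqrt r\,\Lambda^6)$ passes.

*Precision.* By (C.1), (C.4) and $\|\mathbf w_\star\|\le n/\lambda$, the quantities $\theta^{\pm1}$, $\|\mathbf B^{\pm1}\|$ and $\|\mathbf c\|$ are at most $e^{O(\Lambda)}$ throughout. Store the $O(r^2)$ numbers with $O(\Lambda)$ bits each. Rounding then perturbs each gradient, iterate and residual by at most $e^{-C'\Lambda}$, for any desired constant $C'$. The contraction amplifies these errors by at most $\mathrm{poly}(\Lambda)$ within a phase, and the gap between $\zeta/2$ and $\zeta$ absorbs them. □
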